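# Counting Flips: A Short Proof of the Complexity Classification of Dominance Testing in Binary CP-nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier, Brafman, Domshlak, Hoos and Poole classified the complexity of dominance testing in binary-valued, acyclic CP-nets of bounded in-degree. The problem is quadratic on trees, polynomial on polytrees, and NP-complete on networks with polynomially many directed paths between any two nodes. We give a short, self-contained proof of this classification. The main simplification is in the tractable cases, where one induction replaces both the analysis of a special algorithm for trees and the appeal to a partial-order planner for polytrees. One further lemma shows that, for polytrees with fixed in-degree and complete, strict tables, dominance can be decided in linear time.

## 1. Introduction

A CP-net describes preferences by stating, for each variable, which value is preferred given the values of a few other variables, all else being equal. The description is compact, but it can be hard to tell whether it forces one outcome to be preferred to another. This question is called a *dominance query*.

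The central technical result of Boutilier, Brafman, Domshlak, Hoos and Poole (2004) relates the cost of such queries to the graph of the network. It occupies their Section 4.4 (Theorems 12–16), and we take it as their main theorem. Its hardest part is tractability on polytrees. They obtain that part by translating the query into a planning problem and invoking a theorem of Brafman and Domshlak (2003), whose proof involves irreducible plans, a sequence of auxiliary graphs, and a specialized partial-order planner.

In this paper we prove the whole classification directly, with the NP-completeness of 3-SAT as the only external theorem. We keep Brafman and Domshlak's idea of computing, from the roots down, how often each variable can change its value. We then show by induction that a single flipping sequence attains *all of these maxima at once*. The induction is easy because, when a polytree is built in topological order, the parents of each new variable lie in different connected components. Their sequences can therefore be interleaved in whatever way suits the new variable, and no conflicts arise.

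Section 2 fixes the model, and Section 3 states and proves the classification, with two short constructions deferred to Appendix A. The next two sections are supplements. Section 4 gives the linear-time test, and Section 5 treats incomplete tables and indifference. Section 6 compares the proof with earlier ones.

## 2. Model Definition

We use the model of Boutilier et al. (2004), restricted to binary variables and acyclic graphs.

### 2.1 CP-Networks

**Definition 1** A *CP-net* $N$ is a directed acyclic graph on $n$ variables with values in $\{0,1\}$, together with a table $f_X:\{0,1\}^{Pa(X)}\to\{0,1\}$ for each variable $X$. The table gives the *preferred value* of $X$ for each assignment to its parents $Pa(X)$.

A network is a *polytree* if its underlying undirected graph has no cycle. It is *tree-structured* if each variable has at most one parent. It is *max-$\delta$-connected* if at most $\delta$ directed paths lead from any node to any other, and *directed-path singly connected* if this holds with $\delta=1$. Tree-structured networks are polytrees, and polytrees are directed-path singly connected.

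### 2.2 Semantics

An *outcome* $o$ gives a value $o[X]$ to every variable $X$. An *improving flip* changes one variable from its non-preferred to its preferred value, given the current values of its parents. An *improving sequence* is a succession of improving flips. We record it as the word $s$ of variables flipped, and write $|s|_X$ for the number of occurrences of $X$.

**Definition 2** A ranking (total preorder) of the outcomes *satisfies* $N$ if every improving flip leads to a strictly better outcome. We write $N\models o\succ o'$ if $o$ is strictly better than $o'$ in every ranking that satisfies $N$. *Dominance testing* is the problem of deciding this for given $N$ and distinct outcomes $o,o'$.

## 3. Complexity of Dominance Queries

Like Boutilier et al., we assume that the in-degree is bounded by a constant $\kappa\ge1$. Running times count table lookups and operations on $O(\log n)$-bit integers at unit cost.

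**Theorem 1** *For binary-valued, acyclic CP-nets with $n$ variables and in-degree at most $\kappa$:*

*(a) On tree-structured networks, dominance can be decided, and an improving sequence found if one exists, in time $O(n^2)$. Some queries require sequences of length $\Omega(n^2)$.*

*(b) On polytrees, both tasks take time $O(\kappa n^{\kappa+1})$.*

*(c) On directed-path singly connected networks, dominance testing is in* NP*, and is* NP*-complete for $\kappa\ge4$.*

*(d) The same is true on max-$\delta$-connected networks, for $\delta\geq1$ polynomially bounded in the size of the network.*

The original statements have $O(2^{2\kappa}n^{2\kappa+3})$ in (b) and in-degree six in (c).

### 3.1 Some General Properties

Let $p(X)$ be the number of directed paths that end at $X$, including the path with no edges. Then $p(X)=1+\sum_{P\in Pa(X)}p(P)$. In a max-$\delta$-connected network $p(X)\le\delta n$, so in a polytree $p(X)\le n$.

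**Lemma 2** *Every improving sequence $s$ satisfies $|s|_X\le p(X)$ for all $X$.*

**Proof:** After a flip, $X$ has its preferred value, so it cannot flip again until a parent has flipped. Hence $|s|_X\le1+\sum_{P\in Pa(X)}|s|_P$. The claim follows by induction in topological order. □

This also gives the standard link between dominance and flips (Boutilier et al., 2004, Theorems 7 and 8).

**Lemma 3** *For $o\ne o'$, we have $N\models o\succ o'$ iff an improving sequence leads from $o'$ to $o$.*

**Proof:** A sequence implies dominance by transitivity. Suppose there is none. By Lemma 2 the graph of improving flips has no cycle, so a topological order of it gives a satisfying ranking. Move the outcomes reachable from $o'$, including $o'$, above all the others, keeping the order within each group. No improving flip leaves the upper group, so the new ranking still satisfies $N$. It puts $o'$ above $o$. □

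### 3.2 Tree-structured and Polytree CP-nets

Rename the values so that $o'$ is the all-zero outcome $\mathbf 0$. The value of a variable is then the parity of the number of times it has flipped.

We first consider one variable in isolation.

**Definition 3** A *walk* for $X$ is a word $w$ over $Pa(X)$. Flipping its letters in turn, with no regard to preferences, produces assignments $\mathbf u_0=\mathbf 0,\mathbf u_1,\dots,\mathbf u_m$ to $Pa(X)$. The *score* $\sigma_X(w)$ is the number of changes of value in the list
$$0,\ f_X(\mathbf u_0),\ f_X(\mathbf u_1),\ \dots,\ f_X(\mathbf u_m).$$

**Lemma 4** *Let $X$ start at $0$, and let $k\ge 0$. Then $k$ improving flips of $X$ can be inserted into the walk $w$ iff $k\le\sigma_X(w)$.*

**Proof:** Such flips occur at assignments where $f_X$ takes the values $1,0,1,\dots$ in that order, which forces $k$ changes in the list. Conversely, flip $X$ at each of the first $k$ changes. □

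The algorithm computes a number $c(X)$ for each variable. A walk $w$ for $X$ is called *admissible* if $|w|_P\le c(P)$ for every parent $P$.

> **CountDT.** For each variable $X$, in topological order:
>
> 1. Let $M(X)$ be the largest score of an admissible walk for $X$.
> 2. Let $c(X)$ be whichever of $M(X)$ and $M(X)-1$ has parity $o[X]$.
> 3. If $c(X)<0$, return *no*.
>
> When all variables have been processed, return *yes*.

**Example 1** Let $A$ and $B$ be roots that prefer $1$, and let their common child $C$ prefer $A\oplus B$. For the target $(1,0,1)$ we get $c(A)=1$ and $c(B)=0$. The best admissible walk for $C$ is the word $A$, with score $1$, so $c(C)=1$. The improving sequence $AC$ attains all three counts. Up to renaming, this is the query on which Boutilier et al. show that their tree algorithm may have to backtrack. □

**Theorem 5** *On a polytree,* CountDT *returns yes iff an improving sequence leads from $\mathbf 0$ to $o$.*

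**Proof:** Let $s$ be such a sequence. We show in topological order that $|s|_X\le c(X)$, so that no $c(X)$ is negative. By induction, the restriction of $s$ to $Pa(X)$ is an admissible walk, so $|s|_X\le M(X)$ by Lemma 4. Since $|s|_X$ has parity $o[X]$, it is at most $c(X)$.

Conversely, suppose the answer is *yes*. Build the network by adding variables in topological order, and maintain the following invariant:

> Each connected component has an improving sequence from $\mathbf 0$ that flips each of its variables $Y$ exactly $c(Y)$ times.

Let $X$ be the next variable. Its parents lie in distinct components, since otherwise $X$ would close an undirected cycle. Any interleaving of the sequences of these components is improving.

Take an admissible walk $w$ of score $M(X)$. For each letter $P$ of $w$ in turn, run the sequence of the component of $P$ up to and including its next flip of $P$. That flip exists because $|w|_P\le c(P)$. Then run all these sequences to their ends.

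The parents of $X$ now flip in an order that begins with $w$, so by Lemma 4 we can insert $c(X)$ improving flips of $X$. These disturb no other flip, because $X$ has no children yet. This establishes the invariant for the merged component.

At the end, concatenate the sequences of all components. Each $Y$ flips $c(Y)\equiv o[Y]\pmod 2$ times, so the sequence ends at $o$. □

**Corollary 6** *On a polytree of in-degree at most $\kappa$, dominance can be decided, and an improving sequence found if one exists, in time $O(\kappa n^{\kappa+1})$.*

**Proof:** A walk of length $m$ scores at most $m+1$, so $c(X)\le1+\sum_{P\in Pa(X)}c(P)$. By induction $c(X)\le p(X)$. In particular, each parent $P$ of $X$ has $c(P)<p(X)\le n$.

An admissible walk for $X$ is a path from the origin in the grid $\prod_{P\in Pa(X)}\{0,\dots,c(P)\}$, each step of which raises one coordinate by one. Its score is $f_X(\mathbf 0)$ plus the number of steps that change $f_X$, where coordinates are read modulo $2$. Finding a best walk is thus a longest-path problem with weights $0$ and $1$, in an acyclic graph with at most $n^\kappa$ nodes. It takes time $O(\kappa n^\kappa)$ per variable.

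To produce the sequence, keep the sequence of each component as a linked list, with pointers to the flips of each variable. The walk for $X$ has fewer than $n$ letters, so adding $X$ takes $O(n)$ cuts, joins, insertions and component relabelings. This is $O(n^2)$ in total. □

This proves Theorem 1(b), and the case $\kappa=1$ is the upper bound in (a). The next theorem completes (a).

**Theorem 7** *For each $n\ge2$ there is a chain on $n$ variables, and a true dominance query on it, for which every improving sequence has $\lfloor n^2/4\rfloor$ flips.*

**Proof:** Given in Appendix A.

### 3.3 Intractable Dominance Queries

In a max-$\delta$-connected network, Lemma 2 bounds the length of every improving sequence by $\delta n^2$. By Lemma 3, such a sequence is a certificate of dominance. This gives membership in NP in both (c) and (d). The class in (d) contains the class in (c), so the next theorem finishes the proof of Theorem 1.

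**Theorem 8** *Dominance testing is* NP*-hard on directed-path singly connected networks of in-degree at most four.*

**Proof:** Given in Appendix A.

## 4. A Linear-Time Test for Polytrees

For fixed $\kappa$, the grid search can be avoided. Once a walk has found a step that changes $f_X$, it can go back and forth over that step and score each time. So only short walks need to be examined.

Fix $X$, and call a step of a walk *useful* if it changes $f_X$. Let $S(w)$ be the set of parents that make a useful step in $w$. For admissible $w$, put
$$\sigma^+(w)=\sigma_X(w)+\sum_{P\in S(w)}2\left\lfloor\frac{c(P)-|w|_P}{2}\right\rfloor .$$

**Lemma 9** *$M(X)$ is the maximum of $\sigma^+(w)$ over admissible walks of length less than $(\kappa+1)2^\kappa$.*

**Proof:** Replacing a useful step $P$ by $PPP$ raises both the score and $|w|_P$ by two. Repeating this turns $w$ into an admissible walk of score $\sigma^+(w)$. Hence $\sigma_X(w)\le\sigma^+(w)\le M(X)$, and $M(X)$ is the maximum of $\sigma^+$ over all admissible walks.

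Let $w$ be a shortest maximizer of $\sigma^+$. Label each prefix $v$ of $w$ by the assignment at which it ends and by the set $S(v)$. Suppose two prefixes have the same label, and delete the segment $r$ between their ends. This leaves $S(w)$ unchanged, and every $|r|_P$ is even. The score drops by at most $\sum_{P\in S(w)}|r|_P$, while the sum in $\sigma^+$ rises by exactly that amount. We obtain a shorter maximizer, which is a contradiction.

So the labels are distinct. There are at most $2^\kappa$ assignments, and the sets $S(v)$ form a chain with at most $\kappa+1$ members. Thus $w$ has at most $(\kappa+1)2^\kappa$ prefixes. □

**Theorem 10** *For each fixed $\kappa$, dominance in binary-valued polytree CP-nets with in-degree at most $\kappa$ and complete, strict tables can be decided in time $O(n)$. An improving sequence, if one exists, can be found in time $O(n^2)$.*

**Proof:** By Lemma 9, CountDT needs to examine only a constant number of walks per variable. To find a sequence, expand each best short walk as in the proof of that lemma, and assemble the sequence as in Corollary 6. □

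The quadratic bound is optimal by Theorem 7. The hidden constants are doubly exponential in $\kappa$, so the grid search may be preferable unless $\kappa$ is very small.

## 5. Incomplete Tables and Indifference

Boutilier et al. (2004, Section 6) note that their classification extends to satisfiable networks in which a table row may be empty or may express indifference. An empty row permits no flip. An indifferent row permits both flips, and a satisfying ranking must tie the two outcomes involved.

**Theorem 11** *Theorem 1 also holds for satisfiable, binary-valued, acyclic networks with empty or indifferent rows.*

**Proof:** The lower bounds are inherited. The upper bounds need three adjustments.

First, it suffices to find any one sequence of permitted flips from $o'$ to $o$. If it contains a strict flip, then $N\models o\succ o'$. If it does not, every satisfying ranking ties $o$ and $o'$. If there is no sequence, the rearrangement in Lemma 3, applied to any satisfying ranking, refutes dominance.

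Second, we replace Lemma 2 by the counting argument of Boutilier et al. In a shortest sequence $s$, some child of $X$ flips between any two consecutive flips of $X$, or else both could be deleted. So $|s|_X\le1+\sum_{Y:X\in Pa(Y)}|s|_Y$. By induction, $|s|_X$ is at most the number of directed paths starting at $X$. This is at most $\delta n$, which gives membership in NP, and it is at most $n$ in a polytree.

Third, redefine $\sigma_X(w)$ as the largest $k\le n$ such that $k$ permitted flips of $X$ can be inserted into $w$. Lemma 4 then holds for $k\le n$, since $X$ can stop early. The proof of Theorem 5 applies as written, with $s$ a shortest sequence.

To compute $M(X)$, label each grid point with the best score of a walk ending there. Take the largest label of a predecessor, or $0$ at the origin. Then let $X$ make as many further flips as the current row and the cap $n$ allow: none, one, or all that remain. Keeping only the largest label is correct, because a run from a lower count can overtake a higher count only by passing through it. The grid has at most $(n+1)^\kappa$ points and the walks have at most $\kappa n$ letters, so the time bounds are unchanged. □

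## 6. Concluding Remarks

The upper bounds in Theorem 1 come from two observations. A variable cannot flip twice unless a parent flips in between, and the parents of a new variable in a polytree can be scheduled independently.

### 6.1 Related Work

The closest work is that of Brafman and Domshlak (2003). The top-down computation of maximal numbers of value changes is theirs, as is the use of a longest-path computation for the local step. Their proof for polytrees has four stages:

1. It bounds the number of value changes in irreducible plans.
2. It finds a maximal sequence for each variable, using an auxiliary graph built in three steps.
3. It runs this procedure from the roots down to test whether a plan exists.
4. It shows that a specialized partial-order planner builds a plan without backtracking.

Here Lemma 2 applies to all improving sequences, so irreducibility is not needed. The auxiliary graph becomes a plain grid, and the planner and its analysis are replaced by the invariant in Theorem 5.

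Giménez and Jonsson (2009) also reduce polytree planning to determining how often each variable can change, and study operators with few preconditions. Katz and Domshlak (2008) solve the more general problem of cost-optimal planning on polytrees of bounded in-degree, by a compilation into constraint optimization. Our argument needs no compilation, and it makes no attempt to find a shortest sequence.

For trees, Boutilier et al. analyze a separate algorithm, TreeDT, which we do not use. Bigot, Fargier, Mengin and Zanuttini (2013) decide dominance on trees in linear time by counting value changes through a table of cases. Theorem 10 extends their bound to polytrees of any fixed in-degree, and we do not know of an earlier statement of this extension. Deleting and pumping loops, as in Lemma 9, is a standard device, familiar from the theorem of Parikh (1966).

We claim no novelty for bounding flips by counting paths. Boutilier et al. count paths that leave a variable, and Kaznatcheev, Cohen and Jeavons (2019) trace flips back along paths in local search. Our hardness proof is a modest compression of the reduction of Boutilier et al., which also encodes truth values by the order of flips but uses two roots per propositional variable. Lukasiewicz and Malizia (2018) obtain hardness with in-degree three.

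### 6.2 Future Work

Like the original theorem, our polynomial bounds for polytrees require bounded in-degree. Without that bound, Giménez and Jonsson (2008) prove NP-completeness for compactly specified preferences. Our arguments do not settle the case of unbounded in-degree with tables listed in full.

## Appendix A.

**Theorem 7** *For each $n\ge2$ there is a chain on $n$ variables, and a true dominance query on it, for which every improving sequence has $\lfloor n^2/4\rfloor$ flips.*

**Proof:** In the chain $X_1\to\dots\to X_n$, let $X_1$ prefer $0$ and let every other variable prefer the value of its parent. Put a token on position $i$ when $X_i$ does not have its preferred value. This is a bijection between outcomes and sets of positions. An improving flip removes a token from some position $i$ and, if $i<n$, toggles position $i+1$. So it either moves a token one step right into an empty position, or reduces the number of tokens.

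Let $k=\lfloor n/2\rfloor$. Let $o'$ have tokens on the first $k$ positions and $o$ on the last $k$. Moving the tokens one at a time, rightmost first, leads from $o'$ to $o$. No sequence from $o'$ to $o$ can lose a token, so each of its flips raises the sum of the token positions by one. Its length is therefore $k(n-k)=\lfloor n^2/4\rfloor$. □

**Theorem 8** *Dominance testing is* NP*-hard on directed-path singly connected networks of in-degree at most four.*

**Proof:** Given a 3-CNF formula over $x_1,\dots,x_m$, create roots $T,V_1,\dots,V_m$, all preferring $1$. For each clause create a variable whose parents are $T$ and those $V_j$ for which $x_j$ occurs in the clause. It prefers $1$ exactly when

- $T=0$ and $V_j=1$ for some positive literal $x_j$ of the clause, or
- $T=1$ and $V_j=0$ for some negative literal $\neg x_j$ of the clause.

Every directed path has at most one edge, so the network is directed-path singly connected. Ask whether the all-one outcome $\mathbf 1$ dominates $\mathbf 0$.

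In an improving sequence from $\mathbf 0$ to $\mathbf 1$, each root flips exactly once. Declare $x_j$ true iff $V_j$ flips before $T$. Each clause variable flips to $1$ at some point, and the condition that allows this exhibits a true literal of the clause.

Conversely, given a satisfying assignment, flip in this order: the $V_j$ with $x_j$ true, the clauses with a true positive literal, $T$, the remaining clauses, and the remaining $V_j$. Every one of these flips is improving. □

## References

Bigot, D., Fargier, H., Mengin, J., & Zanuttini, B. (2013). Probabilistic conditional preference networks. In *Proceedings of UAI 2013*. arXiv:1309.6817.

Boutilier, C., Brafman, R. I., Domshlak, C., Hoos, H. H., & Poole, D. (2004). CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research, 21*, 135–191. arXiv:1107.0023.

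Brafman, R. I., & Domshlak, C. (2003). Structure and complexity in planning with unary operators. *Journal of Artificial Intelligence Research, 18*, 315–349. arXiv:1106.5256.

Giménez, O., & Jonsson, A. (2008). The complexity of planning problems with simple causal graphs. *Journal of Artificial Intelligence Research, 31*, 319–351. arXiv:1111.0056.

Giménez, O., & Jonsson, A. (2009). The influence of k-dependence on the complexity of planning. In *Proceedings of ICAPS 2009*.

Katz, M., & Domshlak, C. (2008). New islands of tractability of cost-optimal planning. *Journal of Artificial Intelligence Research, 32*, 203–288.

Kaznatcheev, A., Cohen, D. A., & Jeavons, P. G. (2019). Representing fitness landscapes by valued constraints to understand the complexity of local search. arXiv:1907.01218.

Lukasiewicz, T., & Malizia, E. (2018). Complexity results for preference aggregation over (m)CP-nets: Pareto and majority voting. arXiv:1806.10018.

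Parikh, R. J. (1966). On context-free languages. *Journal of the ACM, 13*(4), 570–581.
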